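\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\fw}{_{\rightarrow}}
\newcommand{\bw}{_{\leftarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nw}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title[Complexity of Multi-Level Max-Plus Methods]{A Short Complexity Proof for
Multi-Level Max-Plus Methods under Strong Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akian, Gaubert and Liu stated that an adaptive multi-level max-plus method solves a
$d$-dimensional finite horizon control problem to precision $\eps$ in $O(C^d/\eps)$
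operations. In their setting, the state space is bounded and convex, the forward and
backward value functions are Lipschitz, semiconvex and strongly concave, the time step
is fixed, and one-step problems are solved by an oracle. We give a short proof of the
bound in this setting, with $1/\eps$ improved to a power of $\log(1/\eps)$. The precision
refers to the optimal value, and to the value functions on the optimal trajectory at the
discrete times. An example shows that the original refinement rule must be corrected.
Once it is, our proof applies to their method whenever the optimal trajectory is interior
at the discrete times. A variant of the method attains the bound without this restriction.
\end{abstract}

\maketitle

\section{Introduction}
This note concerns the cost of solving a deterministic optimal control problem, over a
finite horizon, by dynamic programming. Max-plus methods \cite{FM00,McE07,AGL08}
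represent the value function as a supremum of basis functions, typically quadratic ones.
For the max-plus finite element method of \cite{AGL08}, Lakhoua \cite{Lak07} obtained
errors of second order in the mesh step. Even so, a uniform precision $\eps$ requires in
general of the order of $\eps^{-d/2}$ quadratic functions with a given Hessian
\cite{GMQ11}. This has led to methods which are accurate only near optimal trajectories,
such as the multilevel fast marching method of \cite{AGL23b} and the trajectory-based
low-rank method of \cite{AGLQ26}.

The closest work is that of Akian, Gaubert and Liu \cite{AGL23a}, who use the sum of the
forward and backward value functions to decide where to add basis functions. Their main
result, \cite[Th.~5.2]{AGL23a}, assumes a convex state space, value functions which are
Lipschitz, semiconvex and strongly concave, and an oracle for one-step problems. It
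asserts that a precision $O(\eps)$ is reached with $m$ levels at a cost of order
$\eps^{-d/(2m)}$, the cost being identified with the number of grid points, and that a
suitable $m$ gives a cost $O(C^d/\eps)$. The proof is sketched. It combines the uniform
estimates of \cite{AGL08,Lak07}, a comparison between the adaptive and non-adaptive
schemes, a count of points in tubes, and an optimization of the parameters.

In this paper, we measure the error against the gap $G$ between the optimal value and
the sum of the two value functions. The Lax--Oleinik semigroup preserves an error bound
of the form $\theta G+\text{constant}$, for $0\leq\theta\leq1$, simply because it is
convex and monotone. The coarse grids left far from the optimal trajectory produce
errors of precisely this form. One induction then gives
$|\hat v-v|\leq O(H^2)+G/4$ on the whole state space, where $H$ is the finest mesh, and
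the complexity follows by counting lattice points in balls. No estimate from
\cite{AGL08,Lak07,AGL23a} is used. The final cost is $C^d$ times a power of
$\log(1/\eps)$, with every operation counted.

The theorem does not hold for the algorithm exactly as it is printed in \cite{AGL23a}
(Section~\ref{sec:example}). A quadratic function tangent to the value function at $x$
is in general not centred at $x$, so the new centres must be placed elsewhere. With this
correction, Theorem~\ref{th:main} gives both assertions when the optimal trajectory is
interior at the discrete times. Theorem~\ref{th:general} gives both assertions with no
condition on the trajectory, for a variant in which the slopes of the basis functions are
found by convex minimization. In view of \cite{GMQ11}, the precision cannot be uniform in
space. We measure it on the optimal trajectory, as in the convergence statement
\cite[Th.~4.1]{AGL23a}, and on the optimal value.

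The selection by forward and backward passes and the choice of parameters are due to
\cite{AGL23a}. Summing projection errors over time goes back to \cite{AGL08}, and
averaging subsolutions of a convex Hamilton--Jacobi equation is a usual device of weak
KAM theory \cite{FS04}. That second order bounds and quadratic growth leave boundedly
many cells per level is known from the cluster problem of global optimization
\cite{DK94,WSB14}. The variant borrows from multiple shooting \cite{BP84} and augmented
Lagrangian duality \cite{Roc74}.

\section{Optimal Control Problem, Value Functions, Gap to Optimality}
Let $X\subset\R^d$ be bounded, and let $v^*$ be the value of the problem
\[
\max\Big\{\phi_0(x(0))+\int_0^T\ell(x(s),u(s))\,ds+\phi_T(x(T))\Big\},
\qquad \dot x=f(x,u),\quad x(s)\in X,\quad u(s)\in U .
\]
As in \cite{AGL23a}, an optimal trajectory $x^*(\cdot)$ is supposed to exist. We fix a
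time step $\delta=T/N$ and write $x_k^*=x^*(k\delta)$ for $0\leq k\leq N$. An \emph{arc}
is an admissible trajectory of duration $\delta$, and its \emph{reward} is the integral
of $\ell$ along it. The two Lax--Oleinik operators are
\[
S\bw\phi(x)=\sup\{r+\phi(y)\},\qquad S\fw\phi(y)=\sup\{\phi(x)+r\},
\]
the suprema being over arcs from $x$ to $y$, of reward $r$, with $x$ (respectively $y$)
fixed. They are monotone, and commute with suprema and with the addition of constants.
The backward and forward value functions at time $k\delta$ are given by
\[
v^N\bw=\phi_T,\quad v^k\bw=S\bw v^{k+1}\bw,\qquad
v^0\fw=\phi_0,\quad v^{k+1}\fw=S\fw v^k\fw .
\]
We denote by $|\cdot|$ the Euclidean norm and by $B(x,r)$ the closed balls. The following
assumption is contained in Assumptions~5.1 and~5.3 of \cite{AGL23a}, and is in force
throughout.

\begin{assumption}\label{as:reg}
The set $X$ is convex. Each $v\in\{v^k\fw,v^k\bw\}$ is $L$-Lipschitz,
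$v+\frac\mu2|\cdot|^2$ is concave, and $v+\frac\alpha2|\cdot|^2$ is convex, where
$0<\mu\leq\alpha$.
\end{assumption}

Such functions have an $\alpha$-Lipschitz gradient \cite[Cor.~3.3.8]{CS04}. Gradients
are taken in the affine hull of $X$, and extended to the boundary by continuity. We
define the \emph{gap}
\[
G^k=v^*-v^k\fw-v^k\bw .
\]
The sets $\{G^k<\eta\}$ are the neighborhoods $\mathcal{O}^{k\delta}_\eta$ of
\cite{AGL23a}.

\begin{proposition}\label{pr:gap}
We have $G^k(x_k^*)=0$ and $G^k(x)\geq\mu|x-x_k^*|^2$ on $X$. Moreover, for
$0\leq\theta\leq1$,
\begin{equation}\label{eq:prop}
S\bw(v^{k+1}\bw+\theta G^{k+1})\leq v^k\bw+\theta G^k,\qquad
S\bw(v^{k+1}\bw-\theta G^{k+1})\geq v^k\bw-\theta G^k ,
\end{equation}
and likewise for $S\fw$ and $v\fw$, with $k$ and $k+1$ exchanged.
\end{proposition}
\begin{proof}
The number $v^k\fw(x)+v^k\bw(x)$ is the supremum of the payoffs of trajectories through
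$x$ at time $k\delta$, so $G^k\geq0=G^k(x_k^*)$. By strong convexity,
\[
0\leq G^k(sx+(1-s)x_k^*)\leq sG^k(x)-\mu s(1-s)|x-x_k^*|^2\qquad(0<s<1).
\]
Dividing by $s$ and letting $s\to0$ gives the quadratic bound.

Fix $x$ and set
$h(\theta)=S\bw(v^{k+1}\bw+\theta G^{k+1})(x)-v^k\bw(x)-\theta G^k(x)$. This is a
supremum of affine functions of $\theta$, hence it is convex, and $h(0)=0$. Also
$h(1)\leq0$, since $v\bw+G=v^*-v\fw$ and $v^k\fw(x)+r\leq v^{k+1}\fw(y)$ for every arc
from $x$ to $y$. Thus $h(\theta)\leq0$ and $h(-\theta)\geq-h(\theta)\geq0$ for
$0\leq\theta\leq1$. The forward case is symmetric.
\end{proof}

\section{Max-Plus Approximation and Projection Error}
Write $\ip{\phi}{\psi}=\sup_X(\phi+\psi)$. Fix $c\geq3\alpha$, and for a \emph{centre}
$a\in\R^d$ let
\[
w_a(x)=-\tfrac c2|x-a|^2 .
\]
These functions serve both as basis and as test functions, as in the experiments of
\cite{AGL23a}. They are Lipschitz on $X$ and strongly concave, which are the two
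properties asked of test functions there. (The cones $-c\|x-a\|_1$ lack the second one,
and we do not treat them.) We adopt the oracle model of \cite[Assumption~5.2]{AGL23a},
in which the error of the one-step solver is neglected.

\begin{assumption}\label{as:oracle}
Each number $\ip{w_b}{S\bw w_a}=\ip{S\fw w_b}{w_a}$ is available at unit cost. So are the
values $\ip{w_b}{w_a}$, $\ip{\phi}{w_a}$ and $\inf_X(\phi-w_a)$, for
$\phi\in\{\phi_0,\phi_T\}$, which are those of convex programs over $X$.
\end{assumption}

Given a finite set $Z$ of centres, define
\[
\Pi_0\phi=\max_{a\in Z}\Big(w_a+\inf_X(\phi-w_a)\Big),\qquad
\Pi\phi=\max_{a\in Z}\Big(w_a+\min_{b\in Z}\big(\ip{w_b}{\phi}-\ip{w_b}{w_a}\big)\Big).
\]
Both maps are monotone and commute with the addition of constants. The max-plus finite
element method \cite{AGL08} sets $\hat v^N\bw=\Pi_0\phi_T$ and
$\hat v^k\bw=\Pi S\bw\hat v^{k+1}\bw$. In coordinates,
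$\hat v^k\bw=\max_{a\in Z}(\lambda^k\bw(a)+w_a)$, where
$\lambda^N\bw(a)=\inf_X(\phi_T-w_a)$ and
\begin{equation}\label{eq:fem}
\lambda^k\bw(a)=\min_{b\in Z}\Big(-\ip{w_b}{w_a}
+\max_{a'\in Z}\big(\ip{w_b}{S\bw w_{a'}}+\lambda^{k+1}\bw(a')\big)\Big).
\end{equation}
The forward approximations $\hat v^k\fw$ and their coefficients $\lambda^k\fw$ are
defined symmetrically. We need a pointwise form of the second order projection estimate
(compare \cite{Lak07}).

\begin{proposition}\label{pr:proj}
Let $\psi$ have a $\frac c2$-Lipschitz gradient on $X$, let $x\in X$, and set
$x^\pm=x\pm\nabla\psi(x)/c$. For $P\in\{\Pi_0,\Pi\}$,
\[
-c\dist(x^+,Z)^2\leq P\psi(x)-\psi(x)\leq c\dist(x^-,Z)^2 .
\]
\end{proposition}
\begin{proof}
The function $\psi-w_a$ is $\frac c2$-strongly convex, with gradient $c(x^+-a)$ at $x$.
Minimizing its quadratic minorant at $x$ gives
\[
\inf_X(\psi-w_a)\geq\psi(x)-w_a(x)-c|x^+-a|^2 .
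\]
This is the lower bound for $\Pi_0$. Applied to $-\psi$, the same inequality reads
$\ip{w_b}{\psi}\leq\psi(x)+w_b(x)+c|x^--b|^2$. It remains to note that
$\Pi_0\psi\leq\Pi\psi\leq\ip{w_b}{\psi}-w_b$ for every $b\in Z$, by the definitions.
\end{proof}

\section{The Adaptive Max-Plus Method}
Fix $D$ such that $X+B(0,L/\alpha)\subset B(0,D)$. For $0<H\leq1$, we use the grid
\[
X^H=\tfrac{2H}{\sqrt d}\,\mathbb Z^d\cap B(0,D+1),
\]
so that centres may lie outside $X$. Every point of $B(0,D)$ is within distance $H$ of
$X^H$, and
\begin{equation}\label{eq:count}
\#\big(X^H\cap B(y,r)\big)\leq(3+3r/H)^d .
\end{equation}
Indeed, the lattice cubes centred at these points have volume $(2H/\sqrt d)^d$ and lie
in $B(y,r+H)$, whose volume is at most $(2\pi e/d)^{d/2}(r+H)^d$.

Given meshes $H_1>\dots>H_m$ and thresholds $\eta_l>0$, level $l$ starts from a set $Z_l$
of centres and has three steps.

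\emph{Step 1. Approximation.} Compute $\hat v^k\bw$ and $\hat v^k\fw$, for
$0\leq k\leq N$, with $Z=Z_l$.

\emph{Step 2. Selection.} For each $k$ and $a,b\in Z_l$, let
\[
\Nw^k(a,b)=\lambda^k\bw(a)+\lambda^k\fw(b)+\ip{w_a}{w_b},\qquad
\Nw^{k,*}=\max_{a,b}\Nw^k(a,b)=\sup_X(\hat v^k\bw+\hat v^k\fw).
\]
Select the pairs $(a,b)$ such that $\Nw^k(a,b)>\Nw^{k,*}-\eta_l$ for some $k$.

\emph{Step 3. Refinement.} Form $Z_{l+1}$ by adding to $Z_l$ the points of $X^{H_{l+1}}$
within distance $\sqrt{\eta_l}$ of $a$ or of $b$, for some selected pair $(a,b)$.

\begin{algorithm}[htbp]
\caption{Adaptive Max-Plus Method with Corrected Refinement}\label{alg:main}
\begin{algorithmic}[1]
\State Set $Z_1=X^{H_1}$.
\For{$l=1,\dots,m$}
\State Perform Steps 1 and 2, and Step 3 if $l<m$.
\EndFor
\State Return $\hat v^k\bw$, $\hat v^k\fw$ and $\Nw^{k,*}$, for $0\leq k\leq N$.
\end{algorithmic}
\end{algorithm}

Apart from the extent of the grids, this differs from \cite[Algorithm~2]{AGL23a} only in
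Step~3. There, the new points are taken near the maximizer of $w_a+w_b$, rather than
near $a$ and $b$.

\section{Error Estimates and Computational Complexity}
In this section the optimal trajectory is interior at the discrete times:
\begin{equation}\label{eq:int}
B(x_k^*,\rho)\subset X\quad\text{for some $\rho>0$ and all $0\leq k\leq N$.}
\end{equation}
A \emph{constant} depends only on $N,L,\mu,\alpha,c,D,\rho$, and not otherwise on $d$,
$m$ or $\eps$. By \eqref{eq:int}, $\nabla G^k(x_k^*)=0$. Hence the quadratic functions
tangent at $x_k^*$ to $v^k\bw$ and to $v^k\fw$ have the centres
\[
a_k^+=x_k^*+\nabla v^k\bw(x_k^*)/c,\qquad a_k^-=x_k^*-\nabla v^k\bw(x_k^*)/c .
\]
We call these $2(N+1)$ points of $B(0,D)$ the \emph{ideal centres}.

\begin{definition}
Let $\tau=\big(\mu/(9c(N+1))\big)^{1/2}$. A finite set $Z\subset B(0,D+1)$ is
\emph{$H$-graded} if $\dist(y,Z)\leq\max(H,\tau|y-a^*|)$ for every $y\in B(0,D)$ and
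every ideal centre $a^*$.
\end{definition}

\begin{proposition}\label{pr:error}
Let $Z$ be $H$-graded, and let $E=(N+1)cH^2$. For all $k$, we have on $X$
\begin{equation}\label{eq:error}
|\hat v^k\bw-v^k\bw|\leq E+G^k/4,\qquad|\hat v^k\fw-v^k\fw|\leq E+G^k/4 .
\end{equation}
Consequently $|\Nw^{k,*}-v^*|\leq2E$.
\end{proposition}
\begin{proof}
Let $\gamma=1/(4(N+1))$, and let $\psi=v^k\bw+\theta G^k$ with $|\theta|\leq\frac14$. The
gradient of $\psi$ is bounded by $\frac32L$, has Lipschitz constant
$\frac32\alpha\leq\frac c2$, and equals $\nabla v^k\bw$ at $x_k^*$. So the points $x^\pm$
of Proposition~\ref{pr:proj} lie in $B(0,D)$, and
$|x^\pm-a_k^\pm|\leq\frac32|x-x_k^*|$. Thus, for $P\in\{\Pi_0,\Pi\}$,
\begin{equation}\label{eq:onestep}
|P\psi(x)-\psi(x)|\leq cH^2+\tfrac94c\tau^2|x-x_k^*|^2\leq cH^2+\gamma G^k(x).
\end{equation}
We claim that $|\hat v^k\bw-v^k\bw|\leq(N+1-k)(cH^2+\gamma G^k)$. For $k=N$, this is
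\eqref{eq:onestep} with $\theta=0$. If it holds for $k+1$, then with $j=N-k$,
\eqref{eq:prop} gives
\[
v^k\bw-j\gamma G^k-jcH^2\leq S\bw\hat v^{k+1}\bw\leq v^k\bw+j\gamma G^k+jcH^2 .
\]
Applying $\Pi$, and then \eqref{eq:onestep} with $\theta=\pm j\gamma$, proves the claim
for $k$. The forward case is symmetric, whence \eqref{eq:error}. Finally,
$\hat v^k\bw+\hat v^k\fw$ is at most $v^*-G^k/2+2E$ everywhere, and at least $v^*-2E$ at
$x_k^*$.
\end{proof}

The same estimate shows that Step~2 finds the ideal centres.

\begin{proposition}\label{pr:loc}
There is a constant $K$ such that, if $Z$ is $H$-graded, $a,b\in Z$ and
$s=\Nw^{k,*}-\Nw^k(a,b)$, then $|a-a_k^+|$ and $|b-a_k^-|$ are at most $K\sqrt{H^2+s}$.
\end{proposition}
\begin{proof}
We drop the index $k$ and, by symmetry, treat only $a$. By \eqref{eq:error}, the
functions
\[
g=v\bw+G/4+E-\lambda\bw(a)-w_a,\qquad \tilde g=v\fw+G/4+E-\lambda\fw(b)-w_b
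\]
are nonnegative, and $\inf_X(g+\tilde g+G/2)=v^*+2E-\Nw(a,b)\leq4E+s$. Define $r>0$ by
$\mu r^2/2=5E+s$. Then some $x\in X$ satisfies $g(x)+G(x)/2\leq\mu r^2/2$, so that
$g(x)\leq cr^2$ and $|x-x^*|\leq r$.

The function $g$ is convex, its gradient is $\frac32c$-Lipschitz, and
$q:=\nabla g(x^*)=c(a^+-a)$. Convexity gives $g(x^*)\leq cr^2+r|q|$. If $2r\leq\rho$ and
$q\neq0$, then
\[
0\leq g(x^*-2rq/|q|)\leq g(x^*)-2r|q|+3cr^2\leq4cr^2-r|q| ,
\]
that is, $|a-a^+|\leq4r$. If $2r>\rho$, then $|a-a^+|\leq2D+1\leq(4D+2)r/\rho$.
\end{proof}

We now obtain the main result for Algorithm~\ref{alg:main}.

\begin{theorem}\label{th:main}
Make Assumptions~\ref{as:reg} and~\ref{as:oracle}, with $c\geq3\alpha$, and suppose
\eqref{eq:int}. There are constants $R$ and $C$ with the following properties. Let
$0<\eps<1$ and $m\geq1$, and run Algorithm~\ref{alg:main} with $H_l=\eps^{l/(2m)}$ and
$\eta_l=R^2H_l^2$. Then, for all $k$, we have $|\Nw^{k,*}-v^*|\leq C\eps$, and both value
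functions are approximated within $C\eps$ on the neighborhood $\{G^k<\eps\}$ of $x_k^*$.
Moreover:
\begin{itemize}
\item[(i)] At most $mC^d\eps^{-d/(2m)}$ grid points are generated.
\item[(ii)] For $m=\lceil\frac d2\log(1/\eps)\rceil$, the total number of oracle calls
and arithmetic operations is at most $C^d(1+\log(1/\eps))^3$, which is $O(C^d/\eps)$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $R=K+1+1/\tau$. We show by induction that $Z_l$ is $H_l$-graded, the case $l=1$
being clear. Let $y\in B(0,D)$ and let $a^*=a_k^\pm$. If $\tau|y-a^*|\geq H_l$, the
required bound already holds for $Z_l\subset Z_{l+1}$. Otherwise, take
$y'\in X^{H_{l+1}}$ with $|y'-y|\leq H_{l+1}$. A pair maximizing $\Nw^k$ is selected, and
by Proposition~\ref{pr:loc} one of its members is within $KH_l$ of $a^*$. This member is
within $KH_l+H_l/\tau+H_{l+1}\leq RH_l$ of $y'$, so $y'\in Z_{l+1}$. This completes the
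induction. Since $H_m^2=\eps$, Proposition~\ref{pr:error} gives the error bounds.

Let $\sigma=\eps^{-1/(2m)}=H_l/H_{l+1}=1/H_1$. By Proposition~\ref{pr:loc}, every point
added at level $l$ is within $(R+K\sqrt{1+R^2})H_l$ of one of the $2(N+1)$ ideal centres.
By \eqref{eq:count}, each refinement adds at most $(C\sigma)^d$ points, and the same
bound holds for $Z_1$. This proves (i).

Let $n=m(C\sigma)^d$. Steps~1 and~2 take $O(Nn^2)$ operations and oracle calls. For
Step~3, list the grid points within $(R+K\sqrt{1+R^2}+K)H_l$ of the members of one
maximizing pair for each $k$, and compare each of them with the at most $n$ selected
centres. After enlarging $C$ to absorb powers of $d$, the $m$ levels cost at most
$m^3C^d\sigma^{2d}$. For the value of $m$ in (ii), we have $\sigma^d\leq e$ and
$m\leq d(1+\log(1/\eps))$, which proves (ii).
\end{proof}

Assertion (i) uses the measure of cost of \cite{AGL23a}, the number of grid points.
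Counting every matrix entry gives $m^3C^d\eps^{-d/m}$, as the proof shows. The exponent
$d/(2m)$ is therefore obtained for the full operation count by using $2m$ levels.

\section{Optimal Trajectories Meeting the Boundary}
We now drop \eqref{eq:int}, and constants no longer involve $\rho$. The gradient
$\nabla G^k(x_k^*)$ need not vanish, so we treat the slopes of the basis functions as
unknowns. The argument uses only Proposition~\ref{pr:gap} and \eqref{eq:count}.

For a node $z\in\R^d$ and a slope $q\in\R^d$, let
$w_{z,q}(x)=q\cdot x-\frac c2|x-z|^2$. This is $w_{z+q/c}$ up to an explicit constant.
For sequences $y=(y_0,\dots,y_N)$ of nodes and $p=(p_0,\dots,p_N)$ of slopes, set
\begin{equation}\label{eq:J}
J(y,p)=\ip{\phi_0}{w_{y_0,p_0}}
+\sum_{k=0}^{N-1}\ip{w_{y_k,-p_k}}{S\bw w_{y_{k+1},p_{k+1}}}
+\ip{w_{y_N,-p_N}}{\phi_T}.
\end{equation}
Equivalently, $J(y,p)$ is the supremum of
\begin{equation}\label{eq:broken}
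\phi_0(x_0')+\sum_{k=0}^{N-1}r_k+\phi_T(x_N)
+\sum_{k=0}^N\Big(p_k\cdot(x_k'-x_k)-\tfrac c2|x_k-y_k|^2-\tfrac c2|x_k'-y_k|^2\Big)
\end{equation}
over points $x_k,x_k'\in X$ and arcs from $x_k$ to $x'_{k+1}$ of reward $r_k$. In
particular, $J$ is convex in $p$. We write $\|y\|^2=\sum_k|y_k|^2$ and
$\kappa=\mu/(4(N+1))$, and we use the oracle with $c\geq2\alpha^2/\kappa$. Increasing $c$
only adds concave terms to the one-step problems.

\begin{proposition}\label{pr:sandwich}
There is a sequence $p^*$, with $|p_k^*|\leq L$, such that for all $y$ and $p$,
\[
J(y,p)\geq v^*-c\|y-x^*\|^2,\qquad J(y,p^*)\leq v^*-\kappa\|y-x^*\|^2 .
\]
\end{proposition}
\begin{proof}
For the first inequality, insert the optimal trajectory in \eqref{eq:broken}. For the
second one, let $\psi^k=v^k\bw+(1-\frac k{N+1})G^k$ and $p_k^*=\nabla\psi^k(x_k^*)$.
Being a convex combination of $v^k\bw$ and $v^*-v^k\fw$, the function $\psi^k$ has an
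$\alpha$-Lipschitz gradient, bounded by $L$. We have $\phi_0=v^*-\psi^0$ and
$\phi_T=\psi^N-G^N/(N+1)$, and \eqref{eq:prop} gives
\[
r_k\leq\psi^k(x_k)-G^k(x_k)/(N+1)-\psi^{k+1}(x'_{k+1}).
\]
Hence, for $p=p^*$, the quantity \eqref{eq:broken} is at most $v^*+\sum_kA_k$, where,
omitting the index $k$,
\[
A=\big[\psi(x)-\psi(x')-p^*\cdot(x-x')\big]-4\kappa|x-x^*|^2
-\tfrac c2\big(|x-y|^2+|x'-y|^2\big).
\]
Since $4\kappa\leq\alpha$, the bracket is at most
\[
\alpha|x-x^*||x-x'|+\tfrac\alpha2|x-x'|^2
\leq2\kappa|x-x^*|^2+\tfrac{\alpha^2}{4\kappa}|x-x'|^2 .
\]
Now $|x-x'|^2\leq2|x-y|^2+2|x'-y|^2$ and
$\frac c2-\frac{\alpha^2}{2\kappa}\geq2\kappa$. So
$A\leq-2\kappa|x-x^*|^2-2\kappa|x-y|^2\leq-\kappa|y-x^*|^2$.
\end{proof}

Given finite sets of nodes $Y_0,\dots,Y_N$, consider the convex function
\[
\Phi(p,\xi)=\max_{y\in Y_0\times\dots\times Y_N}\big(J(y,p)+\kappa\|y-\xi\|^2\big).
\]
Each term involves at most two consecutive nodes. So one value of $\Phi$ is computed by
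$N$ max-plus matrix-vector products, with $O(Nn^2)$ oracle calls, where
$n=\max_k\#Y_k$. Let $\mathcal B\subset\R^{2(N+1)d}$ be the ball of centre $0$ and radius
$\sqrt{N+1}\,(L+D)$, which contains $(p^*,x^*)$. We set
\[
E_l=(N+1)cH_l^2,\qquad R=2+\sqrt{2(N+1)c/\kappa}.
\]

\begin{algorithm}[htbp]
\caption{Adaptive Max-Plus Method with Optimized Slopes}\label{alg:general}
\begin{algorithmic}[1]
\State Set $Y_k=X^{H_1}$ for all $k$.
\For{$l=1,\dots,m$}
\State Find $(p,\xi)$ such that $\Phi(p,\xi)\leq\min_{\mathcal B}\Phi+E_l$.
\State If $l<m$, set $Y_k=X^{H_{l+1}}\cap B(\xi_k,RH_l)$ for all $k$.
\EndFor
\State Return $\Phi(p,\xi)$, $\xi$, and the functions $\hat v^k\bw$, $\hat v^k\fw$.
\end{algorithmic}
\end{algorithm}

Here $\hat v^k\bw=\max_{z\in Y_k}(\lambda^k(z)+w_{z,p_k})$, where $\lambda^k(z)$ is the
maximum, over the nodes with $y_k=z$, of the sum of the last $N+1-k$ scalar products in
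\eqref{eq:J}. The function $\hat v^k\fw$ is defined symmetrically.

For line~3 we use the ellipsoid method, in the following form
\cite[Th.~4.3.13]{GLS88}. A convex function on $\R^j$, given by its values and with
oscillation at most $M$ on $B(0,2r)$, can be minimized over $B(0,r)$ within an error $E$
by a number of evaluations and operations polynomial in $j$ and $\log(2+M/E)$. For
$\Phi$ and $\mathcal B$, the number $M$ is a constant. This follows from
Proposition~\ref{pr:sandwich}, since $J$ is $2D\sqrt{N+1}$-Lipschitz in $p$.

\begin{theorem}\label{th:general}
Make Assumptions~\ref{as:reg} and~\ref{as:oracle}, with $c\geq8(N+1)\alpha^2/\mu$. There
is a constant $C$ with the following properties. Let $0<\eps<1$ and $m\geq1$, and run
Algorithm~\ref{alg:general} with $H_l=\eps^{l/(2m)}$. Then
$|\Phi(p,\xi)-v^*|\leq C\eps$ and, for all $k$, $|\xi_k-x_k^*|^2\leq C\eps$ and both
value functions are approximated within $C\eps$ at $x_k^*$. Moreover:
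\begin{itemize}
\item[(i)] At most $mC^d\eps^{-d/(2m)}$ grid points are generated.
\item[(ii)] For $m=\lceil\frac d2\log(1/\eps)\rceil$, the total number of oracle calls
and arithmetic operations is at most $C^d(1+\log(1/\eps))^{O(1)}$, with an absolute
exponent, which is $O(C^d/\eps)$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that, at level $l$, each $Y_k$ contains a node $y_k^*$ within $H_l$ of $x_k^*$.
This holds for $l=1$. By Proposition~\ref{pr:sandwich},
\[
v^*-E_l+\kappa\|y^*-\xi\|^2\leq\Phi(p,\xi)\leq\Phi(p^*,x^*)+E_l\leq v^*+E_l .
\]
Hence $|\Phi(p,\xi)-v^*|\leq E_l$ and $|\xi_k-x_k^*|\leq(R-1)H_l$. The point of
$X^{H_{l+1}}$ nearest to $x_k^*$ thus belongs to the next set $Y_k$, and the supposition
holds at every level.

At the last level, inserting the optimal trajectory and the nodes $y_k^*,\dots,y_N^*$
gives $\hat v^k\bw(x_k^*)\geq v^k\bw(x_k^*)-E_m$. Conversely, take nodes $y_k,\dots,y_N$
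which realize $\hat v^k\bw(x_k^*)$, and put $y_j=y_j^*$ for $j<k$. Inserting the optimal
trajectory in the first $k+1$ scalar products of \eqref{eq:J}, we get
\[
v^k\fw(x_k^*)-E_m+\hat v^k\bw(x_k^*)\leq J(y,p)\leq\Phi(p,\xi)\leq v^*+E_m ,
\]
that is, $\hat v^k\bw(x_k^*)\leq v^k\bw(x_k^*)+2E_m$. The forward case is symmetric.

By \eqref{eq:count}, each $Y_k$ has at most $C^d\eps^{-d/(2m)}$ points, which gives (i).
In case (ii), this number is at most $eC^d$. Each of the $m$ levels evaluates $\Phi$ a
number of times polynomial in $d$ and $\log(1/\eps)$, and the bound follows.
\end{proof}

\section{An Example}\label{sec:example}
We show that the original refinement rule cannot be kept. Take $X=[-1,1]$, $f=0$,
$\ell=0$, and
\[
\phi_0(x)=(-x-x^2)/2,\qquad\phi_T(x)=(x-x^2)/2 .
\]
Then $v^k\fw=\phi_0$, $v^k\bw=\phi_T$, $G^k(x)=x^2$, $x_k^*=0$ and $a_k^+=a^+:=1/(2c)$.
Assumptions~\ref{as:reg} and~\ref{as:oracle} hold, and so does \eqref{eq:int}.

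Fix $c$ and run two levels, with $H_1=\eps^{1/4}$, $H_2=\eps^{1/2}$ and
$\eta_1=O(H_1^2)$. Allow any test functions for which the first level converges
uniformly as $H_1\to0$. (This convergence is asserted in \cite[Th.~5.1]{AGL23a}. For our
grids and test functions it follows from Proposition~\ref{pr:proj}.) The rule of
\cite{AGL23a} adds the grid points $x\in X$ such that
$w_a(x)+w_b(x)>\ip{w_a}{w_b}-\eta_1$ for a selected pair $(a,b)$. These points satisfy
$\hat v^k\bw(x)+\hat v^k\fw(x)>\Nw^{k,*}-2\eta_1$ for some $k$, so they tend uniformly to
$0$ with $\eps$.

Let $\eps\to0$ through values for which $a^+$ is an odd multiple of $H_1$. Eventually,
every centre $a$ of either level satisfies $|a-a^+|\geq H_1$. With
$x=H_1\operatorname{sign}(a-a^+)$,
\[
\lambda^N\bw(a)+w_a(0)\leq\phi_T(x)-w_a(x)+w_a(0)
=c(a^+-a)x+\tfrac{c-1}2x^2\leq-\tfrac c2H_1^2 .
\]
Thus $v^N\bw(x_N^*)-\hat v^N\bw(x_N^*)\geq\frac c2\sqrt\eps$, and the error on the
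optimal trajectory is not $O(\eps)$.

\section{Conclusion}
Under the regularity and oracle assumptions of \cite{AGL23a}, the complexity bounds rest
on two properties of the gap: it grows quadratically, and the Lax--Oleinik semigroup
respects error bounds proportional to it. For a fixed time step, the cost is then
polylogarithmic in $1/\eps$. We proved this for the corrected finite element method when
the optimal trajectory is interior at the discrete times, and for the variant with
optimized slopes in general. We do not know whether Algorithm~\ref{alg:main} itself
satisfies the bounds when the trajectory meets the boundary.

\begin{thebibliography}{AGLQ26}

\bibitem[AGL08]{AGL08}
M.~Akian, S.~Gaubert, and A.~Lakhoua.
The max-plus finite element method for solving deterministic optimal control problems:
basic properties and convergence analysis.
\emph{SIAM J. Control Optim.}, 47(2):817--848, 2008.

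\bibitem[AGL23a]{AGL23a}
M.~Akian, S.~Gaubert, and S.~Liu.
An adaptive multi-level max-plus method for deterministic optimal control problems.
arXiv:2304.10342, 2023.

\bibitem[AGL23b]{AGL23b}
M.~Akian, S.~Gaubert, and S.~Liu.
A multilevel fast-marching method for the minimum time problem.
arXiv:2303.10705, 2023.

\bibitem[AGLQ26]{AGLQ26}
M.~Akian, S.~Gaubert, S.~Liu, and Y.~Qi.
Tropical low-rank approximation and application to optimal control of $N$-body systems.
arXiv:2604.18785, 2026.

\bibitem[BP84]{BP84}
H.~G. Bock and K.~J. Plitt.
A multiple shooting algorithm for direct solution of optimal control problems.
\emph{IFAC Proceedings Volumes}, 17(2):1603--1608, 1984.

\bibitem[CS04]{CS04}
P.~Cannarsa and C.~Sinestrari.
\emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}.
Birkh\"auser, 2004.

\bibitem[DK94]{DK94}
K.~Du and R.~B. Kearfott.
The cluster problem in multivariate global optimization.
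\emph{J. Global Optim.}, 5(3):253--265, 1994.

\bibitem[FM00]{FM00}
W.~H. Fleming and W.~M. McEneaney.
A max-plus-based algorithm for a Hamilton--Jacobi--Bellman equation of nonlinear
filtering.
\emph{SIAM J. Control Optim.}, 38(3):683--710, 2000.

\bibitem[FS04]{FS04}
A.~Fathi and A.~Siconolfi.
Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation.
\emph{Invent. Math.}, 155(2):363--388, 2004.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[GMQ11]{GMQ11}
S.~Gaubert, W.~M. McEneaney, and Z.~Qu.
Curse of dimensionality reduction in max-plus based approximation methods: theoretical
estimates and improved pruning algorithms.
In \emph{Proc. 50th IEEE CDC-ECC}, 2011. arXiv:1109.5241.

\bibitem[Lak07]{Lak07}
A.~Lakhoua.
\emph{M\'ethode des \'el\'ements finis max-plus pour la r\'esolution num\'erique de
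probl\`emes de commande optimale d\'eterministe}.
PhD thesis, Universit\'e Paris~6, 2007.

\bibitem[McE07]{McE07}
W.~M. McEneaney.
A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs.
\emph{SIAM J. Control Optim.}, 46(4):1239--1276, 2007.

\bibitem[Roc74]{Roc74}
R.~T. Rockafellar.
Augmented Lagrange multiplier functions and duality in nonconvex programming.
\emph{SIAM J. Control}, 12(2):268--285, 1974.

\bibitem[WSB14]{WSB14}
A.~Wechsung, S.~D. Schaber, and P.~I. Barton.
The cluster problem revisited.
\emph{J. Global Optim.}, 58(3):429--438, 2014.

\end{thebibliography}
\end{document}
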